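# A Short Proof of Asymptotic Optimality for SURE-Tuned Cepstrum Smoothing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the optimality theorem of Lai, Lee, Wong, and Yao for cepstrum smoothing tuned by Stein's unbiased risk estimation (SURE). The theorem assumes independent normal empirical cepstral coefficients, smoothing matrices of bounded norm, and a finite tuning grid over which the suitably scaled inverse risks have vanishing sum. It states that the ratio of the attained loss to the smallest loss on the grid tends to one in probability. The original proof needs four uniform estimates and a comparison of loss with risk. The proof given here needs one variance calculation and one algebraic identity, and it yields a finite-sample bound. Separately, it is shown that the norm assumption holds automatically for local linear smoothing with a bounded symmetric unimodal kernel, and that the assumption on the risks can be weakened.**

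***Index Terms*—Asymptotic optimality, bandwidth selection, cepstrum, local linear regression, Stein's unbiased risk estimation (SURE).**

## I. Introduction

The cepstrum of a stationary signal is the sequence of Fourier coefficients of its log-spectrum. Lai, Lee, Wong, and Yao [8] estimate it by smoothing the empirical cepstral coefficients, with the tuning parameters chosen by SURE [13]. Their main result, [8, Theorem 2], says that this choice is asymptotically as good as the best choice on the search grid. The purpose of this paper is to prove that result more simply.

A real signal of length $2n$ has $n+1$ distinct cepstral coefficients $\mathbf c=(c_0,\dots,c_n)^T$. Let $\hat{\mathbf c}$ be their empirical counterparts, computed from the log-periodogram. As in [8], we take the large-sample model of [14] to be exact: the $\hat c_k$ are independent, with

$$\hat c_k\sim N(c_k,s_k^2),\qquad s_k^2=\begin{cases}\pi^2/(6n),&k=0,n\\ \pi^2/(12n),&0<k<n.\end{cases}\tag{1}$$

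For linear smoothers SURE is equivalent to Mallows' $C_L$ [10], and the argument in [8] follows the pattern of Li [9]; see also [1] for unequal variances. That argument compares both SURE and the loss with the risk, one error term at a time. We instead follow the straight line through the loss and a shifted version of SURE far out in both directions, and only check that its values there are nonnegative. The device of offsetting a random error by a random squared distance is due to earlier authors. The closest instance known to us is in Bellec [3], which is discussed in Section III.

Section II recalls the estimator and introduces the line just mentioned. Section III states the optimality theorem and compares its proof with earlier ones. Section IV relaxes the assumptions, and Section V concludes. The complete proof of the optimality theorem is in Appendices A and B. Appendices C and D serve only Section IV.

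## II. The Method and Its Risk Estimator

### A. Grid Transformation and Smoothing

Given $r>0$, the *SURESmooth* method of [8] places $\hat c_k$ at the point

$$x_k=n\,\frac{1-e^{-rk}}{1-e^{-rn}}.$$

Given a bandwidth $h>0$ and a kernel $K$, it fits a line to the points $(x_j,\hat c_j)$ by least squares with weights $K\{(x_k-x_j)/h\}$. The estimate $\tilde c_k$ is the value of this line at $x_k$. The fits are assumed to be unique, which is always so for the normal kernel used in [8]. Hence

$$\tilde{\mathbf c}=\mathbf S\hat{\mathbf c}$$

for a nonrandom matrix $\mathbf S=\mathbf S(h,r)$, which is nonzero because it reproduces constants. Theorems 1 and 2 use nothing else about $\mathbf S$. We write $\lambda_{\mathbf S}$ for its largest singular value.

### B. Stein's Unbiased Risk Estimation

The loss, the risk, and the risk estimator are

$$L(h,r)=\frac{\|\tilde{\mathbf c}-\mathbf c\|^2}{n+1},\qquad R(h,r)=\mathrm E\,L(h,r),$$

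$$\hat R(h,r)=\frac1{n+1}\Big\{\|\tilde{\mathbf c}-\hat{\mathbf c}\|^2-\sum_{k=0}^n(1-2S_{k,k})s_k^2\Big\}.\tag{2}$$

Since $\mathbf S\ne\mathbf 0$, the loss is almost surely positive, and so $R>0$. Formula (2) is the one derived and used in the appendices of [8]. The version displayed as [8, eq. (6)] has $S_{1,1}$ in one place where (2) gives $S_{n,n}$. This misprint is harmless, as the remark in Appendix B shows.

### C. Extrapolating the Loss and the Risk Estimator

Put $\boldsymbol\epsilon=\hat{\mathbf c}-\mathbf c$ and $\xi=(\|\boldsymbol\epsilon\|^2-\mathrm E\|\boldsymbol\epsilon\|^2)/(n+1)$. Note that $\xi$ is the same for all $(h,r)$. For real $t$, define

$$Q_t(h,r)=(1-t)L(h,r)+t\{\hat R(h,r)-\xi\}.\tag{3}$$

At $t=0$ this is the loss, and at $t=1$ it is the shifted risk estimator. The next result, proved in Appendix A, is the only probabilistic estimate needed for optimality.

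*Theorem 1:* Under (1), for every $(h,r)$ and every real $t$,

$$\mathrm E\,Q_t(h,r)=R(h,r),\qquad \operatorname{Var}Q_t(h,r)\le\frac{14(\lambda_{\mathbf S}+|t|)^2}{n^2}\,R(h,r).$$

Since $\mathrm E\,\xi=0$, the case $t=1$ includes the unbiasedness of $\hat R$, which is [8, Theorem 1].

## III. Asymptotic Optimality of *SURESmooth*

Let $\mathcal A_n$ be a finite nonrandom set of pairs $(h,r)$, and let $(\hat h,\hat r)$ minimize $\hat R$ over $\mathcal A_n$. The selection is called asymptotically optimal if

$$\frac{L(\hat h,\hat r)}{\min_{\mathcal A_n}L(h,r)}\xrightarrow{P}1.\tag{4}$$

The two assumptions made in [8] are:

(A1) $\limsup_{n\to\infty}\max_{\mathcal A_n}\lambda_{\mathbf S}<\infty$;

(A2) $\sum_{\mathcal A_n}\{n^2R(h,r)\}^{-1}\to0$.

The following theorem contains [8, Theorem 2]. Its proof is in Appendix B.

*Theorem 2:* Under (1), for every $n$ and every $T>1$,

$$P\Big\{L(\hat h,\hat r)>\frac{T+1}{T-1}\min_{\mathcal A_n}L(h,r)\Big\}\le28\sum_{\mathcal A_n}\frac{(\lambda_{\mathbf S}+T)^2}{n^2R(h,r)}.\tag{5}$$

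In particular, (4) holds under (A1) and (A2).

The proof in [8] bounds four quantities uniformly over $\mathcal A_n$: a linear and a quadratic term in $\hat R-L$, and a linear and a quadratic term in $L-R$. These are its equations (11), (12), (15), and (16). It then derives $\max_{\mathcal A_n}|L/R-1|\to0$ in probability, and uses this to pass from errors that are small relative to the risk to errors that are small relative to the loss.

We keep Chebyshev's inequality and the union bound from that argument, but apply them to the single event $\{Q_t<0\}$. The four estimates become one, and the uniform comparison of $L$ with $R$ is no longer a step of the proof. The reason is that $Q_T\ge0$ and $Q_{-T}\ge0$ together say exactly that

$$|\hat R-\xi-L|\le L/T,$$

so the error is measured against the realized loss from the start.

Nonasymptotic results are also available for errors of equal variance; e.g., see [2], [3], and [5]. They rest on exponential concentration inequalities and have additive remainders. Bellec [3] controls the difference between the SURE errors of two estimators by subtracting a multiple of their squared distance, and [3, Proposition 3.1] gives an oracle inequality for selection by $C_L$. To obtain (4) from such an inequality, one must still show that the smallest realized loss dominates the remainder. In (3) the offset is the loss of a single candidate, so neither an exponential moment nor a separate lower bound on the loss is required.

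The variance formula used in Appendix A is classical, and we include its short derivation. Far more general variance bounds for expressions like $Q_t$ are given in [4, Theorem 2.2].

## IV. Relaxing the Assumptions

The results of this section are not needed for Theorem 2. The first shows that (A1), which is a hypothesis in [8], is in fact a property of the smoother. Its proof, in Appendix C, combines leverages with the covering argument used for local averages in [6] and [12].

*Theorem 3:* Let $K$ be a bounded symmetric probability density that is nonincreasing on $[0,\infty)$, and choose $d>0$ with $K(d)>0$. For any design points and any bandwidth for which the local linear fits are unique,

$$\lambda_{\mathbf S}^2\le\frac{4K(0)+2/d}{K(d)}.$$

For the standard normal kernel, $d=1$ gives $\lambda_{\mathbf S}<4$. For all kernels covered by Theorem 3, the conclusion (4) therefore follows from (1) and (A2) alone.

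The second result replaces Chebyshev's inequality by Chernoff's, applied to the same variable $Q_t$. It is proved in Appendix D.

*Theorem 4:* Under (1), the right-hand side of (5) may be replaced by

$$2\sum_{\mathcal A_n}\exp\Big\{-\frac{n^2R(h,r)}{53(\lambda_{\mathbf S}+T)^2}\Big\}.$$

Consequently, (4) holds under (A1) and

(A2′) $\sum_{\mathcal A_n}\exp\{-\theta n^2R(h,r)\}\to0$ for every $\theta>0$.

Condition (A2) implies (A2′), because $e^{-x}\le1/x$ for $x>0$. For a grid of polynomial size, (A2′) holds whenever $n^2\min_{\mathcal A_n}R/\log n\to\infty$. A condition of this form goes back to Shibata [11] for projection estimators, and the logarithmic scale agrees with [2] and [3].

## V. Concluding Remarks

Under (1), (A1), and (A2), the optimality of *SURESmooth* follows from the fact that two quadratic polynomials per grid point are unlikely to be negative. The argument applies to any finite family of nonrandom linear smoothers satisfying these conditions. As in [8], the optimality results concern a finite grid and treat the normal model as exact. The error made in approximating the true distribution of $\hat{\mathbf c}$ by (1) is not addressed.

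## Appendix A
## Proof of Theorem 1: Mean and Variance of $Q_t$

Let $\mathbf D=\operatorname{diag}(s_0,\dots,s_n)$ and $\sigma^2=\max_ks_k^2=\pi^2/(6n)$. Write $\boldsymbol\epsilon=\mathbf D\mathbf z$ with $\mathbf z$ standard normal, and put

$$\mathbf u=\tilde{\mathbf c}-\mathbf c=\mathbf S\mathbf D\mathbf z+\mathbf b,\qquad \mathbf b=(\mathbf S-\mathbf I)\mathbf c.$$

With $\|\cdot\|_F$ denoting the Frobenius norm, we have $(n+1)R=\|\mathbf S\mathbf D\|_F^2+\|\mathbf b\|^2$ and $\mathrm E\langle\boldsymbol\epsilon,\mathbf u\rangle=\sum_kS_{k,k}s_k^2$. Substituting $\tilde{\mathbf c}-\hat{\mathbf c}=\mathbf u-\boldsymbol\epsilon$ in (2) and (3) gives

$$(n+1)Q_t=\|\mathbf u\|^2-2t\{\langle\boldsymbol\epsilon,\mathbf u\rangle-\mathrm E\langle\boldsymbol\epsilon,\mathbf u\rangle\}.$$

Hence $\mathrm E\,Q_t=R$. Up to a constant, the right-hand side equals $\mathbf z^T\mathbf B\mathbf z+\mathbf a^T\mathbf z$, where

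$$\mathbf B=\mathbf D(\mathbf S-2t\mathbf I)^T\mathbf S\mathbf D,\qquad \mathbf a=2\mathbf D(\mathbf S-t\mathbf I)^T\mathbf b.\tag{6}$$

Set $m=\sigma(\lambda_{\mathbf S}+|t|)$, so that $\|\mathbf B\|_F\le2m\|\mathbf S\mathbf D\|_F$ and $\|\mathbf a\|\le2m\|\mathbf b\|$. The variables $z_k$, $z_k^2$, and $z_jz_k$ $(j<k)$ are uncorrelated, with variances $1$, $2$, and $1$. Therefore

$$\begin{aligned}\operatorname{Var}\{(n+1)Q_t\}&=\|\mathbf a\|^2+2\sum_kB_{k,k}^2+\sum_{j<k}(B_{j,k}+B_{k,j})^2\\&\le\|\mathbf a\|^2+2\|\mathbf B\|_F^2\le8m^2(n+1)R.\end{aligned}\tag{7}$$

Divide by $(n+1)^2$ and use $8\pi^2/6<14$. ∎

## Appendix B
## Proof of Theorem 2: Asymptotic Optimality of $\hat R(h,r)$

Let $(h^*,r^*)$ minimize $L$ over $\mathcal A_n$. By (3),

$$\begin{aligned}Q_T(\hat h,\hat r)+Q_{-T}(h^*,r^*)={}&(T+1)L(h^*,r^*)-(T-1)L(\hat h,\hat r)\\&+T\{\hat R(\hat h,\hat r)-\hat R(h^*,r^*)\}.\end{aligned}$$

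The last term is at most zero, so the whole expression is negative on the event in (5). That event thus forces $Q_t(h,r)<0$ for some $(h,r)\in\mathcal A_n$ and some $t\in\{T,-T\}$. For each fixed such choice, Chebyshev's inequality and Theorem 1 give

$$P\{Q_t(h,r)<0\}\le\frac{\operatorname{Var}Q_t(h,r)}{R(h,r)^2}\le\frac{14(\lambda_{\mathbf S}+T)^2}{n^2R(h,r)}.\tag{8}$$

Summing over the choices proves (5).

Under (A1) and (A2), the right-hand side of (5) tends to zero for each fixed $T$. The ratio in (4) is at least one, and $(T+1)/(T-1)\to1$ as $T\to\infty$. This proves (4). ∎

*Remark:* The printed formula [8, eq. (6)] differs from (2) by the nonrandom amount $(S_{1,1}-S_{n,n})\pi^2/\{3n(n+1)\}$. Using it leaves the variance of $Q_{\pm T}$ unchanged and moves the mean by at most $7T\lambda_{\mathbf S}/n^2$. Since (A2) implies $n^2\min_{\mathcal A_n}R\to\infty$, under (A1) this shift is at most $R/2$ throughout $\mathcal A_n$ for large $n$. Then (8) holds with $56$ in place of $14$, and (4) follows for that formula as well.

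## Appendix C
## Proof of Theorem 3: Boundedness of $\lambda_{\mathbf S}$

Fix a vector $\mathbf v$ and put $w_{k,j}=K\{(x_k-x_j)/h\}$. Let $p_k$ be the line fitted to the points $(x_j,v_j)$ with weights $w_{k,j}$, so that $(\mathbf S\mathbf v)_k=p_k(x_k)$. Weighted least squares is an orthogonal projection, whence

$$\sum_jw_{k,j}\,p_k(x_j)^2\le\sum_jw_{k,j}v_j^2.\tag{9}$$

Partition the real line into intervals $J$ of length $dh$. For each $J$ containing design points, take the orthogonal projector onto the space of vectors $(p(x_j))_{x_j\in J}$ with $p$ affine. Let $\ell_k$, for $x_k\in J$, be its diagonal entries. They are nonnegative and sum to the rank, which is at most $2$. By the Cauchy–Schwarz inequality, $p(x_k)^2\le\ell_k\sum_{x_j\in J}p(x_j)^2$ for every affine $p$. Since $w_{k,j}\ge K(d)$ when $x_j$ and $x_k$ lie in the same interval, (9) yields

$$(\mathbf S\mathbf v)_k^2\le\frac{\ell_k}{K(d)}\sum_jw_{k,j}v_j^2.\tag{10}$$

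Now fix $j$. The function $f(x)=K\{(x-x_j)/h\}$ has integral $h$ and total variation $2K(0)$. On each $J$, its supremum is at most its variation there plus its average there. Thus

$$\sum_k\ell_kw_{k,j}\le2\sum_J\sup_Jf\le2\{2K(0)+1/d\}.$$

Summing (10) over $k$ gives $\|\mathbf S\mathbf v\|^2\le\{4K(0)+2/d\}\|\mathbf v\|^2/K(d)$. ∎

## Appendix D
## Proof of Theorem 4: Exponential Bound

This is the usual Chernoff calculation for a normal quadratic form; e.g., see [7]. Keep the notation of Appendix A, take $t=\pm T$, and write $\rho=(n+1)R$. By (6), the operator norm of $\mathbf B$ is at most $\sigma^2\lambda_{\mathbf S}(\lambda_{\mathbf S}+2T)\le m^2$. Diagonalizing the symmetric part of $\mathbf B$ shows that $(n+1)Q_t-\rho$ is distributed as

$$\sum_k\{\beta_k(z_k^2-1)+\alpha_kz_k\},$$

where $|\beta_k|\le m^2$ and, by (7), $\sum_k(2\beta_k^2+\alpha_k^2)\le8m^2\rho$. For $|x|\le1/4$ and real $y$,

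$$\log\mathrm E\,e^{x(z_k^2-1)+yz_k}=-x-\tfrac12\log(1-2x)+\frac{y^2}{2(1-2x)}\le2x^2+y^2.$$

With $\tau=1/(16m^2)$, we obtain

$$P(Q_t<0)\le\mathrm E\,e^{-\tau(n+1)Q_t}\le e^{-\tau\rho+8\tau^2m^2\rho}=e^{-\rho/(32m^2)}.$$

Since $32\pi^2/6<53$, this is at most $\exp[-n^2R/\{53(\lambda_{\mathbf S}+T)^2\}]$. Using this bound instead of (8) in Appendix B proves both assertions. ∎
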